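# Inverting the Replay Buffer: What Sampled Batches Reveal about the Input Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay buffer of capacity $N$, read in uniform batches of size $K$, is known to reduce the correlations of a mixing input by a factor of order $N$. We ask whether the temporal structure of the input is destroyed or only hidden. For $K\ge2$ we determine exactly which stationary inputs on a finite alphabet have the same output law. Nothing is lost except the arrangement of letters that repeat forever with period $N$. We then find the cost of undoing the buffer. The joint law of $k\ge2$ nearby samples of a mixing input takes $\Theta(N^{2k}/K^k)$ steps to learn, and the transition matrix of a positive Markov chain takes $\Theta(N^3/K^{3/2})$ steps. The second cost comes from the direction of time. Reversible positive chains can be learned in $O(N)$ steps, whereas no ergodic chain can be told from its time reversal in $o(N^3/K^{3/2})$ steps. These rates have no logarithmic factors and hold for all batch sizes up to a constant fraction of $N$.

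## 1. Introduction

Many reinforcement learning (RL) algorithms see their data only through a replay buffer (RB; Lin, 1993). Di Castro Shashua, Mannor and Di Castro (2022) treated the RB as a system that turns an input process $X$ into a sampled process $Y$. They showed that the covariance of $Y$ at non-zero lags is a triangular average of input covariances. For a mixing input this average is $O(1/N)$, and it does not depend on $K$.

We study the inverse problem. An observer receives the unordered batches, with no time stamps on the samples. *Can the observer recover the law of $X$, and how long does this take?* The answer measures de-correlation against every statistical test, including tests that use higher moments.

The covariance formula does not settle this question. The triangular filter has zeros, so it cannot simply be inverted. Higher moments of $Y$ are contaminated by sampling noise whenever two time indices coincide. The cost of inversion also turns out to depend strongly on $K$.

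Our contributions are:

1. For $K\ge2$, we characterize all pairs of stationary inputs with the same output law, with no mixing assumption (Theorem 1).
2. We find the minimax risk of estimating a $k$-point marginal of a mixing input, up to constants and a term exponentially small in $N$ (Theorem 2).
3. We give a faster estimator for Markov inputs (Theorem 3). We match its dependence on $N$ and $K$ with a lower bound that holds for every ergodic chain (Theorem 4).

Section 2 gives the setup. Sections 3 and 4 treat general and Markov inputs, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2. Setup for Replay Buffer Inversion

### 2.1 Replay Buffer Processes

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process on an alphabet $\mathcal X$ of finite size $q\ge2$. Let $Z_t\in\mathbb R^{\mathcal X}$ be the indicator vector of $X_t$. Fix $N\ge2$ and $1\le K\le N$. The batch $J_t$ is a uniform $K$-subset of $\{t-N+1,\dots,t\}$. Batches are independent of each other and of $X$. Define

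$$H_t=\sum_{j=t-N+1}^{t}Z_j,\qquad Y_t=\frac1K\sum_{j\in J_t}Z_j .$$

Thus $H_t$ is the histogram of the RB and $Y_t$ records the unordered batch. The batch average of any function $f(X_j)$ is a linear image of $Y_t$, so our lower bounds apply to all such averages. Consecutive histograms satisfy

$$\Delta_t\triangleq H_t-H_{t-1}=Z_t-Z_{t-N}. \tag{1}$$

### 2.2 Sampling Noise

Our rates are expressed through the noise level

$$\ell\triangleq N/\sqrt K\in[\sqrt N,N].$$

Given $X$, the vectors $Y_t$ are independent, and the law of $Y_t$ depends only on $H_t$. Let $\xi_t=NY_t-H_t$. Comparison with sampling with replacement (Hoeffding, 1963) gives, for each letter $a$,

$$\mathbb E[\xi_t\mid X]=0,\qquad \mathbb E[\xi_t(a)^2\mid X]\le\ell^2/4,\qquad \mathbb E[\xi_t(a)^4\mid X]\le\ell^4. \tag{2}$$

An estimator is a function of $Y_1,\dots,Y_T$. Positive constants $c,C,N_0$ may depend on $q$ and on the objects fixed in each statement, but never on $N$, $K$ or $T$.

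## 3. Recovering a Stationary Process

### 3.1 Identifiability

Some information can be lost. For $N=4$, the randomly shifted periodic inputs $00110011\ldots$ and $01010101\ldots$ have the same constant histogram, and hence the same output law.

Call a residue class $r+N\mathbb Z$ *frozen* if the sequence $X$ is constant on it. By (1), the path $H$ determines which classes are frozen and determines $X$ on all other classes. It therefore also determines the multiset of letters on the frozen classes. All it forgets is which frozen class carries which letter. With two samples per step, the output law forgets nothing more.

**Theorem 1 (Identifiability).**

1. *Let $K\ge2$. Two stationary inputs have the same output law if and only if their histogram processes have the same law. In particular, if $X$ almost surely has no frozen class, then the law of $Y$ determines the law of $X$ among all stationary processes.*
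2. *Let $K=1$ and $n=2\lfloor N/2\rfloor$. Among stationary inputs that are ergodic under the shift by $N$, the law of $Y$ determines the law of $(X_1,\dots,X_n)$.*

Appendix A contains the proof. An irreducible aperiodic chain on $\mathcal X$ has no frozen class. So for $K\ge2$, no other stationary process, Markov or not, has its output law.

### 3.2 Sample Complexity

Let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge n)$. Let $\mathcal P_m$ be the class of stationary inputs with $\alpha(n)\le me^{-n/m}$ for all $n\ge1$.

**Theorem 2 (Cost of a $k$-point marginal).** *Fix $m$, an integer $k\ge2$, and times $0=t_1<\dots<t_k=L$. Let $p$ be the law of $(X_{t_1},\dots,X_{t_k})$, and let $N\ge N_0$.*

1. *For all $K$ and $T$, some estimator satisfies*
$$\sup_{\mathcal P_m}\mathbb E\|\hat p-p\|^2\le C\big(\ell^{2k}/T+e^{-cN}\big).$$
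2. *If $m\ge m_0(k,L)$ and $K\le N/(20k)$, then every estimator satisfies*
$$\sup_{\mathcal P_m}\mathbb E\|\hat p-p\|^2\ge c\min\{1,\ell^{2k}/T\}.$$

Appendix B contains the proof. A sample changes the histogram once when it enters the RB and once when it leaves. The estimator reads alternate samples at alternate ends, so no batch appears twice in a product. This is why it works even for $K=1$.

## 4. Recovering a Markov Chain

Let $X$ be a stationary, irreducible, aperiodic chain with transition matrix $P$ and stationary law $\mu$. Its time reversal has transition matrix $P^*(x,y)=\mu(y)P(y,x)/\mu(x)$. Let $\mathcal M_\delta$ be the set of transition matrices with all entries at least $\delta>0$.

### 4.1 Estimation from Low Frequencies

Theorem 2 with $k=2$ learns $P$ in $O(\ell^4)$ steps. To do better, we use statistics that survive averaging over time. Let $\Gamma(\tau)=\mathbb E[(Z_0-\mu)(Z_\tau-\mu)^\top]$ and

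$$\Sigma=\sum_{\tau\in\mathbb Z}\Gamma(\tau),\qquad \Omega=\sum_{\tau\in\mathbb Z}\tau\,\Gamma(\tau),\qquad \Theta(P)=(\mu,\Sigma,\Omega).$$

The matrix $\Sigma$ is symmetric and $\Omega$ is antisymmetric. Time reversal preserves $\mu$ and $\Sigma$ and changes the sign of $\Omega$.

**Lemma 1 (Three statistics determine the chain).** *For $P,P'\in\mathcal M_\delta$, we have $\|P-P'\|\le C\|\Theta(P)-\Theta(P')\|$.*

**Theorem 3 (Estimation of the transition matrix).** *Fix $\delta$ and let $N\ge N_0$. For all $K$ and $T$, some estimator satisfies*
$$\sup_{P\in\mathcal M_\delta}\mathbb E\|\hat P-P\|^2\le C\ell^3/T .$$
*On the reversible members of $\mathcal M_\delta$, some estimator has risk at most $C\ell/T$ whenever $T\ge3N$.*

Both results are proved in Appendix C.

### 4.2 The Direction of Time

The next bound requires no positivity of the entries of $P$.

**Theorem 4 (The RB hides the direction of time).** *Fix an irreducible aperiodic $P$, and let $Y^*$ be the output for the input chain $P^*$. For all $N$, all $K\le\mu_{\min}N/4$ and all $T$,*
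$$d_{\mathrm{TV}}\big((Y_1,\dots,Y_T),(Y_1^*,\dots,Y_T^*)\big)\le C\sqrt{T/\ell^3}.$$

Appendix D contains the proof. Reversing each excursion of the chain from a fixed state turns $P$ into $P^*$ and typically changes $H_t$ by $O(1)$. Against noise of size $\ell$, this suggests that detection takes at least $\ell^2$ steps. We gain another factor of $\ell$ because the observer cannot locate an excursion to within fewer than about $\ell$ positions.

**Corollary 1.** *Fix a non-reversible $P$ with positive entries. For $N\ge N_0$ and $K\le\mu_{\min}N/4$, the number of steps needed to distinguish $P$ from $P^*$, with both error probabilities at most $1/4$, is $\Theta(N^3/K^{3/2})$.*

Indeed, Theorem 3 and Markov's inequality give the test, and Theorem 4 gives the lower bound. If $q\ge3$ and $\delta<1/q$, then $\mathcal M_\delta$ contains a non-symmetric circulant matrix and its reversal. The same order is therefore the minimax cost of estimating $P\in\mathcal M_\delta$ to a sufficiently small fixed accuracy.

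In RL a cell usually stores a whole transition $(S_t,A_t,S_{t+1})$, so the one-step dynamics are visible in a single sample. Our results then concern dependence *between* cells, such as the multi-step structure of a partially observed environment under a fixed policy.

## 5. Related Work

**Replay buffer theory:** The model and the forward covariance formula are due to Di Castro Shashua et al. (2022). Lim and Lee (2024) bound the error of temporal difference learning with replay. Halgryn et al. (2026) show that order-preserving, duplicate-free samplers inherit mixing from the input. These works pass from properties of $X$ to properties of the output. We know of no earlier identifiability theorem or sample complexity bound in the opposite direction.

**Sliding windows and aggregate data:** Noiseless window histograms are known in coding theory as read vectors. Their inversion by differencing along residue classes appears in Banerjee et al. (2023), and corresponds to $K=N$ here. Theorem 1 lowers the number of cells read from $N$ to two, at the level of laws. Bernstein and Sheldon (2016) estimate a chain from noisy counts of many independent trajectories. We use their observation that moments at distinct times are unaffected by independent noise. In their model the lag-one covariance reveals $P$ directly, whereas an RB aggregates one trajectory over time.

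**Inference under large noise:** Our Markov estimator adapts pre-averaging (Jacod et al., 2009). A cost of order $\sigma^{2k}$ for a $k$-th moment under noise $\sigma$ is familiar from multi-reference alignment (Perry et al., 2019). Gingrich et al. (2026) and Aznagulov (2026) study how noise and finite time resolution obscure irreversibility in other observation models. Our swapping argument is an instance of the method of exchangeable pairs (Stein, 1986).

## 6. Conclusions

Apart from one periodic ambiguity, an RB read in batches of at least two preserves the law of its input. It slows the recovery of that law by explicit powers of $N/\sqrt K$. Our results leave two questions open.

1. **Single samples.** For $K=1$ we identify words of length up to $2\lfloor N/2\rfloor$. We do not know whether the full law is always determined in the absence of frozen classes.
2. **Finer rates.** The lower bounds require $K$ to be at most a constant fraction of $N$. Theorem 4 matches Theorem 3 only at fixed accuracy. We have not tracked the dependence on the alphabet size or the mixing time.

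## A. Proof of Theorem 1

### A.1 Batches of Size at Least Two

The law of $H$ determines the law of $Y$, so we prove the converse. Call a quantity *known* if the law of $Y$ determines it. We have $\mathbb E[NY_t\mid X]=H_t$ and

$$\mathbb E\big[KY_t(a)\,(KY_t(a')-1_{a=a'})\mid X\big]=\frac{K(K-1)}{N(N-1)}H_t(a)\,(H_t(a')-1_{a=a'}).$$

By conditional independence,

$$\text{every polynomial of degree at most 2 in each vector }H_t\text{ has a known mean.} \tag{A.1}$$

In Steps 1–3 we work among input laws that are invariant and ergodic under the shift by $N$. For such laws, the frozen classes and their letters are deterministic.

**Step 1: one class.** Fix $r$ and $a$. The variables $\Delta_{r+jN}(a)$, $j\in\mathbb Z$, take values in $\{-1,0,1\}$, where every function is a quadratic polynomial. They involve disjoint pairs of histograms because $N\ge2$. By (A.1), their joint law is known. Hence the set of frozen classes is known.

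Suppose the class of $r$ is not frozen. By ergodicity, the differences $\Delta_{r+jN}(a)$ either all vanish almost surely, or almost surely do not all vanish. In the first case $Z_{r+jN}(a)$ is constant in $j$. It must be zero, since the class is not frozen. In the second case the differences determine this binary sequence. In both cases $\mathbb P(X_r=a)$ is known.

**Step 2: all unfrozen classes.** We show by induction on $k$ that $\mathbb E\prod_{i=1}^kZ_{t_i}(a_i)$ is known whenever $t_1<\dots<t_k$ lie in unfrozen classes. Let $t_i'$ be the latest earlier time in the list that is congruent to $t_i$ modulo $N$. Put $t_i'=-\infty$ if there is none. Define

$$W_i=\begin{cases}Z_{t_i}(a_i)-Z_{t_i'}(a_i),&t_i'>-\infty,\\[2pt] Z_{t_i}(a_i)-\frac1M\sum_{j=1}^MZ_{t_i-jN}(a_i),&t_i'=-\infty.\end{cases}$$

By (1), $W_i$ is a linear combination of the $\Delta_s(a_i)$ with $s\equiv t_i\pmod N$ and $t_i'<s\le t_i$. These index sets are disjoint for different $i$. Each $H_t$ occurs only in $\Delta_t$ and $\Delta_{t+1}$, so (A.1) shows that $\mathbb E\prod_iW_i$ is known.

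Let $M\to\infty$. The averages converge boundedly to the constants found in Step 1. Expand the limiting product. One term is the desired moment. In any other term, take the largest $i$ whose factor contributes its subtracted part. The time $t_i$ does not occur in that term. The term therefore involves fewer than $k$ distinct times and is known by induction.

**Step 3: the histogram.** The vector $H_t$ is the contribution of the unfrozen classes plus a constant vector. That vector is determined by $\mathbb EH_0$ and Step 1. So the law of $H$ is known.

**Step 4: general inputs.** For an input law $\nu$, let $h(\nu)$ be the law of $H$ and let $\chi(h(\nu))$ be the law of $Y$. Both $h$ and $\chi$ are weakly continuous.

Take two stationary inputs with the same output law. Let $\lambda,\lambda'$ be the mixing measures of their ergodic decompositions under the shift by $N$. The output of an ergodic component is ergodic, being a factor of its product with an i.i.d. sequence. Uniqueness of the ergodic decomposition gives $\chi_*h_*\lambda=\chi_*h_*\lambda'$.

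Choose a $\sigma$-compact set $E$ of ergodic laws that carries $\lambda+\lambda'$. By Steps 1–3, $\chi$ is injective on the $\sigma$-compact set $h(E)$, so it has a Borel inverse there. Thus $h_*\lambda=h_*\lambda'$. Averaging shows that the two histogram laws agree.

Finally, having no frozen class is a property of the path $H$, and on that event $H$ determines $X$. This gives the second assertion. ∎

### A.2 Batches of Size One

Means of polynomials of degree at most one in each $H_t$ are still known. So is $\mu=\mathbb EZ_0$. For $1\le t\le n$, put

$$W_t=\mu+\frac1M\sum_{j=1}^M\big(Z_t-Z_{t+(-1)^tjN}\big).$$

For odd $t$, this is affine in the histograms at times $\{t-1,t\}-iN$, $i\ge0$. For even $t$, the times are $\{t-1,t\}+iN$, $i\ge1$.

Indices of the same parity use different residues modulo $N$. Odd indices use times at most $N-1$, and even indices use times at least $N+1$. All these sets of times are therefore disjoint, and $\mathbb E\prod_tW_t(a_t)$ is known. By the ergodic theorem, it tends to $\mathbb P(X_1=a_1,\dots,X_n=a_n)$ as $M\to\infty$. ∎

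## B. Proof of Theorem 2

### B.1 Upper Bound

We may assume $N\ge L+2$. We may also assume $T\ge3N$, since otherwise $\ell^{2k}/T\ge1/3$ and the claim is trivial.

Fix a letter $a_t$ for each $t\in\{t_1,\dots,t_k\}$. For a subset $S$ of these times, put $p(S)=\mathbb P(X_t=a_t\text{ for all }t\in S)$.

The average $T^{-1}\sum_tY_t$ is unbiased for the one-point law. Its conditional variance given $X$ is $O(1/T)$. Its conditional mean is a convex combination of the $Z_j$ with weights at most $1/T$, which also has variance $O(1/T)$. This handles $|S|=1$.

For $|S|\ge2$, assign the elements of $S$, in increasing order, alternately to $S^-$ and $S^+$. Define

$$V_s=\prod_{t\in S^-}N(Y_{s+t}-Y_{s+t-1})(a_t)\prod_{t\in S^+}N(Y_{s+t+N-1}-Y_{s+t+N})(a_t).$$

The $2|S|$ batches in this product are distinct. By (1) and (2),

$$\bar V_s\triangleq\mathbb E[V_s\mid X]=\prod_{t\in S^-}(Z_{s+t}-Z_{s+t-N})(a_t)\prod_{t\in S^+}(Z_{s+t}-Z_{s+t+N})(a_t),$$

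and $\mathbb E[V_s^2\mid X]\le(2\ell^2)^k$. Expanding, and using mixing across gaps of length at least $N-L$, gives

$$\mathbb EV_s=\sum_{R\subseteq S}(-1)^{|R|}\,p(S\setminus R)\,p(R\cap S^-)\,p(R\cap S^+)+O(e^{-cN}). \tag{B.1}$$

The term $R=\emptyset$ is $p(S)$. All other terms involve only proper subsets of $S$, because both $S^-$ and $S^+$ are non-empty.

Average $V_s$ over $2\le s\le T-N-L$, which gives at least $T/3$ terms. Given $X$, each $V_s$ is independent of all but at most $4k^2$ of the terms. The conditional variance of the average is thus $O(\ell^{2k}/T)$.

Next, $\bar V_s$ is a signed sum of at most $2^k$ cylinder indicators on a set $s+I$ with $|I|\le2k$. Suppose $s+I$ and $s'+I$ are at distance $n\ge1$. Cut their union into maximal runs of points from the same set. Factoring probabilities across the runs gives $|\mathrm{Cov}(\bar V_s,\bar V_{s'})|\le C\alpha(n)$. For fixed $s$, each distance $n\ge0$ occurs for $O(1)$ values of $s'$. So the average of the $\bar V_s$ has variance $O(1/T)$.

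Now solve (B.1) for $p(S)$ recursively in $|S|$, substituting the empirical averages and clipping each estimate to $[0,1]$. This is a fixed Lipschitz function of the averages, and the bound follows. ∎

### B.2 Lower Bound

**The inputs.** Use two letters, $\pm1$. A block has $M=2(k+1)(L+1)$ cells, numbered from $0$. For $1\le i\le k$, cell $t_i$ holds a hidden sign $\sigma_i$ and cell $L+i(L+1)$ holds $-\sigma_i$. The other cells hold a fixed pattern with equally many letters of each kind.

Concatenate independent blocks whose signs have law $2^{-k}(1+\varepsilon\prod_i\sigma_i)$, where $0\le\varepsilon\le1$. After each block, independently with probability $1/2$, insert one more fixed cell $+1$. Take the stationary version of this process.

The block starts form an aperiodic renewal process with bounded gaps, whose law does not depend on $\varepsilon$. Hence all these inputs lie in $\mathcal P_m$ for $m\ge m_0$.

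An interval of $L+1$ cells that contains one of the cells $L+i(L+1)$ contains no other hidden cell. Also, any proper subset of a block's signs is uniform. Thus the conditional mean of $\prod_iX_{t_i}$ given the block positions depends on $\varepsilon$ only when a block starts at $0$. Writing $p_\varepsilon$ for the $k$-point law, we get

$$\|p_\varepsilon-p_0\|_1\ge\varepsilon/(M+\tfrac12). \tag{B.2}$$

**A stronger observer.** Call a sign *exposed* at time $t$ if exactly one of its two cells is in the RB. At most two blocks have exposed signs at a given time. Each sign is exposed at most $2M$ times.

For $N\ge N_0$, the RB always holds at least $N/5$ fixed cells of each letter. Put $n=\lfloor N/(10k)\rfloor\ge K$. At each time, form disjoint groups, one for each exposed sign. A group consists of the exposed cell and $n$ fixed cells of each letter. The groups, and the histogram of the remaining cells, are determined by the block positions.

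Reveal the block positions. For each group, also reveal the number $j$ of sampled cells in it and the sum $v$ of their letters. These data suffice to simulate $Y_1,\dots,Y_T$. The positions and the numbers $j$ are independent of the signs, so we condition on them. Each sign is then observed through its own independent channel.

**Information about one sign.** Let $Q_\pm$ be the law of $v$ when the exposed cell holds $\pm1$. The hypergeometric formula gives

$$\frac{Q_+(v)-Q_-(v)}{Q_+(v)+Q_-(v)}=\frac{v}{2n+2-j}.$$

The product of two distinct draws from the group has negative mean, so $\mathbb Ev^2\le j$ under both laws. Therefore

$$\sum_v\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\sum_v\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\frac{2K}{n^2}.$$

Write the law of all observations of $\sigma_i$ as $\bar Q_i(1+\sigma_ir_i)$, where $\bar Q_i$ is the average of its two possible laws. The quantity $\int r_i^2\,d\bar Q_i$ is at most the squared Hellinger distance between these laws, normalized as on the left above. That distance is subadditive over independent observations. Hence $\int r_i^2\,d\bar Q_i\le4MK/n^2\le C\ell^{-2}$.

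**Conclusion.** The observations of one block have law $(1+\varepsilon\prod_ir_i)\bigotimes_i\bar Q_i$. Their $\chi^2$ divergence from the case $\varepsilon=0$ is $\varepsilon^2\prod_i\int r_i^2\,d\bar Q_i\le C\varepsilon^2\ell^{-2k}$.

Blocks are independent and at most $2T$ of them are observed. The total Kullback–Leibler divergence is thus at most $CT\varepsilon^2\ell^{-2k}$. Take $\varepsilon^2=c\min\{1,\ell^{2k}/T\}$ with $c$ small. Pinsker's inequality, (B.2) and the two-point testing bound finish the proof. ∎

## C. Proofs of Lemma 1 and Theorem 3

Here and in Appendix D we use a consequence of McDiarmid's inequality for Markov chains (Paulin, 2015). For a stationary, irreducible, aperiodic finite chain and weights $|w_i|\le1$,

$$\mathbb E\Big\|\sum_{i=1}^nw_i(Z_i-\mu)\Big\|^6\le Cn^3, \tag{C.1}$$

where $C$ depends only on $q$ and the mixing time.

Let $D=\mathrm{diag}(\mu)$ and $\Pi=\mathbf 1\mu^\top$. Then $\Gamma(\tau)=D(P^\tau-\Pi)$ for $\tau\ge0$, and $\Gamma(-\tau)=\Gamma(\tau)^\top$.

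For $P\in\mathcal M_\delta$, we have $\mu\ge\delta$ and $P=\delta\Pi+(1-\delta)Q$, where $Q$ is stochastic and preserves $\mu$. Hence $P-\Pi$ has norm at most $1-\delta$ on $L^2(\mu)$. The identity $(\mu'-\mu)^\top=\mu'^\top(P'-P)(I-P+\Pi)^{-1}$ shows that $\mu$ is Lipschitz in $P$. Telescoping the powers $(P-\Pi)^\tau$ now gives

$$\|\Gamma_P(\tau)-\Gamma_{P'}(\tau)\|\le Ce^{-c|\tau|}\|P-P'\|\qquad(P,P'\in\mathcal M_\delta). \tag{C.2}$$

### C.1 Proof of Lemma 1

Let $G=\sum_{\tau\ge0}(P^\tau-\Pi)$, and let $*$ denote the adjoint in $L^2(\mu)$. Put $S=G+G^*-(I-\Pi)$ and $A=G-G^*$. Then $S=D^{-1}\Sigma$.

We have $\sum_{\tau\ge1}\tau(P^\tau-\Pi)=G^2-G$ and $\Pi A=A\Pi=0$. Expanding the products gives

$$(S+\Pi)A+A(S+\Pi)=2\big[(G^2-G)-(G^2-G)^*\big]=2D^{-1}\Omega. \tag{C.3}$$

Write a mean-zero function as $f=(I-P)g$, with $g$ of mean zero. In $L^2(\mu)$,

$$\langle f,Sf\rangle=\|g\|^2-\|Pg\|^2\ge\delta\|g\|^2\ge\tfrac\delta4\|f\|^2.$$

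So $S+\Pi$ is self-adjoint with spectrum in $[\delta/4,\infty)$. The linear map applied to $A$ in (C.3) therefore has a uniformly bounded inverse. Subtracting (C.3) for two chains gives $\|A-A'\|\le C\|\Theta(P)-\Theta(P')\|$.

The same bound follows for $G=(S+A+I-\Pi)/2$. Finally, $P=I+\Pi-(G+\Pi)^{-1}$. This inverse is uniformly bounded, since it equals $I-P+\Pi$, and the lemma follows. ∎

### C.2 Proof of Theorem 3

Assume $T\ge3N$, since otherwise the first claim is trivial. Let $b=\lfloor\ell/8\rfloor$ and $w(u)=(1-|u|/b)_+$. Define

$$B_s=\frac Nb\sum_{i=0}^{b-1}(Y_{s+i}-Y_{s+i-b}).$$

By (1), $\mathbb E[B_s\mid X]=\sum_uw(u)(Z_{s+u}-Z_{s+u-N})$. By (2) and (C.1), $\mathbb E\|B_s\|^4\le Cb^2$.

For $r\in\{0,b\}$, let $\hat M_r$ be the average of $-B_sB_{s+N+r}^\top$ over $b<s\le T-N-2b$. There are at least $T/2$ terms. The two factors in each term use disjoint batches.

**Variance.** Let $V_s$ be one entry of the term with index $s$, so that $\mathbb EV_s^2\le Cb^2$. Given $X$, it is independent of all but $O(b)$ other terms. The expected conditional variance of the average is therefore $O(b^3/T)$.

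The conditional mean $\bar V_s$ depends only on the restriction of $X$ to $s+I$, where $I=\bigcup_{i=-1}^1(iN+[-b,2b])$. There are $O(b)$ shifts $s'$ for which $s'+I$ meets $s+I$. Each contributes a covariance of at most $Cb^2$.

If the two sets are at distance $n\ge1$, cut their union into at most six runs as in Section B.1. The density of the joint law of the runs, relative to the product of their laws, is a product of factors $P^{n'}(x,y)/\mu(y)$ with $n'\ge n$. Each factor is at least $\delta$ and equals $1+O(e^{-cn})$. The same holds for the runs of either set alone. Hence $|\mathrm{Cov}(\bar V_s,\bar V_{s'})|\le Cb^2e^{-cn}$.

Each distance $n\ge1$ occurs for $O(1)$ shifts. Altogether,

$$\mathbb E\|\hat M_r-\mathbb E\hat M_r\|^2\le Cb^3/T. \tag{C.4}$$

**Mean.** Let $\rho(j)=\sum_uw(u)w(u+j)$. Expanding the product of the conditional means gives

$$\mathbb E\hat M_r=\sum_\tau\rho(\tau-r)\big[\Gamma(\tau)-2\Gamma(\tau+N)+\Gamma(\tau+2N)\big]. \tag{C.5}$$

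Only terms with $|\tau|\le3b\le3N/8$ contribute.

The function $\rho$ is even, and $\rho(0)\asymp b$. Its second difference at $j$ equals $(w(b-j)+w(b+j)-2w(j))/b$, which is at most $2/b$ in absolute value. Also $\kappa\triangleq\rho(b-1)-\rho(b)=(b+1)/(2b)$. Thus, for all integers $\tau$,

$$\rho(\tau)=\rho(0)+O(\tau^2/b),\qquad \rho(\tau-b)=\rho(b)+\kappa\tau+O(\tau^2/b). \tag{C.6}$$

**The estimator.** Put

$$\hat\Theta=\Big(\frac1T\sum_{t=1}^TY_t,\ \frac{\hat M_0}{\rho(0)},\ \frac{\hat M_b-\hat M_b^\top}{2\kappa}\Big),\qquad \Theta_N(P)=\mathbb E_P\hat\Theta.$$

Insert (C.6) into (C.5). The term $\rho(b)\Sigma$ cancels from the third component because $\Sigma$ is symmetric. By (C.2), the map $\Theta_N-\Theta$ then has Lipschitz constant $O(1/b)$ on $\mathcal M_\delta$. Since $\ell\ge\sqrt N$, Lemma 1 holds with $\Theta_N$ in place of $\Theta$ once $N\ge N_0$.

Let $\hat P$ minimize $\|\Theta_N(\cdot)-\hat\Theta\|$ over the compact set $\mathcal M_\delta$. Then $\|\hat P-P\|\le C\|\hat\Theta-\Theta_N(P)\|$. By Section B.1 and (C.4), the three components have mean squared errors $O(1/T)$, $O(\ell/T)$ and $O(\ell^3/T)$. This proves the first claim.

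Reversible chains have $\Omega=0$. On that subclass, the same argument applies with only the first two components. ∎

## D. Proof of Theorem 4

We may assume $T\le\ell^3$. In this range,

$$Te^{-c\sqrt\ell}\le C\sqrt{T/\ell^3}. \tag{D.1}$$

### D.1 Reduction to Gaussian Noise

Set $c_0=\mu_{\min}/8$, $c_1=\sqrt{\pi/2}/c_0$ and $\gamma=c_1/\ell$. Let $\tilde H_t=\gamma H_t+\zeta_t$, where the $\zeta_t$ are standard Gaussian vectors in $\mathbb R^q$, independent of each other and of $X$.

**Lemma 2 (Simulation).** *There is a randomized map, depending only on $\mu$, $N$ and $K$, that sends $(\tilde H_t)_{t=1}^T$ to within total variation $C\sqrt{TK/N^3}$ of $(Y_t)_{t=1}^T$, under both $P$ and $P^*$.*

*Proof.* Put $s_t=H_t/N-\mu$. Given $X$, the vector $\tilde H_t-\gamma N\mu$ has law $\mathcal N(\sqrt Kc_1s_t,I)$. This is the law of the normalized sum of $K$ independent $\mathcal N(c_1s_t,I)$ vectors. The sum is a sufficient statistic, so we can generate such vectors $g^0,\dots,g^{K-1}$ without knowing $s_t$.

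Let $\psi_a(g)=c_0\big(\mathrm{sign}\,g_a-q^{-1}\sum_{a'}\mathrm{sign}\,g_{a'}\big)$. Generate the batch one letter at a time. After $i$ draws with counts $y$, draw the letter $a$ with probability

$$\frac{N\mu(a)-y(a)+N\psi_a(g^i)}{N-i}.$$

These numbers sum to one. Each is at least $\mu_{\min}/2$, because $y(a)\le\mu_{\min}N/4$ and $|\psi_a|\le\mu_{\min}/4$.

True sampling without replacement has the same formula with $s_t(a)$ in place of $\psi_a(g^i)$. We have $\mathbb E\,\mathrm{sign}(x+\mathcal N(0,1))=\sqrt{2/\pi}\,x+O(|x|^3)$ for all real $x$, and $\sum_as_t(a)=0$. So $\mathbb E[\psi(g^i)\mid X]=s_t+O(\|s_t\|^3)$.

Given $X$, the vector $g^i$ is independent of the earlier draws. The conditional $\chi^2$ divergence of a true draw from a simulated draw is therefore at most $C\|s_t\|^6$. By the chain rule and (C.1), the total Kullback–Leibler divergence is at most $CTK/N^3$. Pinsker's inequality gives the lemma. ∎

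Since $K/N^3\le\ell^{-3}$, it remains to prove Theorem 4 for $\tilde H$.

### D.2 Interpolation between the Chain and Its Reversal

Let $U$ be a stationary $P$-chain. Let $(\beta_t)$ be independent Bernoulli$(p)$ flags, independent of $U$, and put $\omega=(U,\beta)$. Fix a state $o$. Successive visits of $U$ to $o$ partition $\mathbb Z$ into segments $e=[s,s')$. Obtain $X$ from $U$ by reversing the letters in $(s,s')$ whenever $\beta_s=1$.

For $p=0$, $X$ is the $P$-chain. A loop from $o$ has the same probability under $P$ as its reversal has under $P^*$. So for $p=1$, $X$ is the $P^*$-chain.

Let $z=z(\omega)=(\gamma H_t)_{t=1}^T$, computed from $X$, and let $\zeta=(\zeta_t)_{t=1}^T$. Fix a measurable function $F$ with $|F|\le1$. Put

$$g(z)=\mathbb E_\zeta F(z+\zeta),\qquad \Psi(p)=\mathbb E\,g(z).$$

It suffices to show that $|\Psi'(p)|\le C\sqrt{T/\ell^3}$, uniformly in $p$ and $F$. With $\mathcal E(v)=\exp(\langle v,\zeta\rangle-\|v\|^2/2)$, a Gaussian change of measure gives

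$$g(z+v)=\mathbb E_\zeta[F(z+\zeta)\mathcal E(v)],\qquad \nabla_tg(z+v)=\mathbb E_\zeta[F(z+\zeta)(\zeta_t-v_t)\mathcal E(v)]. \tag{D.2}$$

For $u\in e=[s,s')$, let $\varphi_u$ be the histogram of the positions $[s,u]$ in the reversed segment minus their histogram in the original segment. The process $\varphi$ is stationary and depends only on $U$.

Let $n_u$ be the length of the segment containing $u$. It has an exponential tail, and $\|\varphi_u\|\le2n_u$. The variable $\varphi_u1_{n_u\le n}$ depends only on $U_{u-n},\dots,U_{u+n}$. Truncation and geometric mixing thus show that $\varphi$ has absolutely summable covariances.

Let $\eta_e=1-2\beta_s$. Toggling the flag of $e$ preserves the histogram of the whole segment. It therefore changes $z$ by the vector $v_e$ with coordinates

$$(v_e)_t=\gamma\eta_e\big(\varphi_t1_{t\in e}-\varphi_{t-N}1_{t-N\in e}\big).$$

Given $U$, at most $T+N$ flags affect $z$. Differentiating their product law gives $\Psi'(p)=\mathbb E\sum_e\eta_e[g(z+v_e)-g(z)]$. Put $R_e=\mathcal E(v_e)-1-\langle v_e,\zeta\rangle$. By (D.2),

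$$\Psi'(p)=\gamma\,\mathbb E\Big[F(z+\zeta)\sum_{t=1}^T\langle\varphi_t-\varphi_{t-N},\zeta_t\rangle\Big]+\mathbb E\Big[F(z+\zeta)\sum_e\eta_eR_e\Big]. \tag{D.3}$$

### D.3 The Remainder Term

Only segments that meet $[1,T]\cup[1-N,T-N]$ contribute, and $\|v_e\|^2\le C|e|^3/\ell^2$. We always have $\mathbb E_\zeta|R_e|\le2+\|v_e\|$. So the segments longer than $\sqrt\ell$ contribute at most $CTe^{-c\sqrt\ell}$.

For the other segments $\|v_e\|\le C$, and

$$\mathbb E_\zeta R_e^2=e^{\|v_e\|^2}-1-\|v_e\|^2\le C|e|^6/\ell^4.$$

Given $\omega$, each $R_e$ has mean zero and depends only on the $\zeta_t$ with $t\in e\cup(e+N)$. It is thus independent of all but at most $2|e|$ of the others. Using $2|R_eR_{e'}|\le R_e^2+R_{e'}^2$, we get

$$\mathbb E\Big(\sum_{|e|\le\sqrt\ell}\eta_eR_e\Big)^2\le CT\ell^{-4}\,\mathbb En_0^7\le CT\ell^{-4}.$$

By (D.1), the second term of (D.3) is $O(\sqrt{T/\ell^3})$.

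### D.4 The Linear Term

**Lemma 3 (Swapping).** *For every integer $r$, with constants independent of $r$, $p$ and $F$,*

$$\Big|\mathbb E\Big[F(z+\zeta)\sum_{t=1}^T\langle\varphi_{t-r}-\mathbb E\varphi_0,\zeta_t\rangle\Big]\Big|\le C\sqrt{T/\ell}+CTe^{-c\sqrt\ell}.$$

*Proof.* Let $b=\lceil\ell\rceil$ and write $u=t-r$. Decompose

$$\varphi_u-\mathbb E\varphi_0=\bar\varphi_u+\frac1b\sum_{j=b+1}^{2b}(\varphi_u-\varphi_{u+j}),\qquad \bar\varphi_u=\frac1b\sum_{j=b+1}^{2b}(\varphi_{u+j}-\mathbb E\varphi_0).$$

Summable covariances give $\mathbb E\|\bar\varphi_u\|^2\le C/b$. Since $\zeta$ is independent of $\omega$, the sum $\sum_t\langle\bar\varphi_{t-r},\zeta_t\rangle$ has second moment at most $CT/\ell$. It remains to treat the differences.

**An involution.** Fix $t$ and $j$, and put $u'=u+j$. Define

$$a=\min\{i\ge0:U_{u-i}=U_{u'-i}=o\},\qquad a'=\min\{i\ge1:U_{u+i}=U_{u'+i}=o\},$$

and $\Lambda=a+a'$. For $n\le\sqrt\ell$, the intervals of radius $n$ around $u$ and $u'$ are disjoint. By the Markov property, the joint law of $U$ on these intervals has density at most $1/\mu_{\min}$ relative to the product of the two laws. Two independent copies of $U$ form an irreducible finite chain, in either direction of time. Hence

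$$\mathbb P(\Lambda>n)\le Ce^{-cn}\qquad(n\le\sqrt\ell). \tag{D.4}$$

Let $D=(\varphi_u-\varphi_{u'})1_{\Lambda\le\sqrt\ell}$. By (D.4) and the Cauchy–Schwarz inequality, replacing every difference by its $D$ costs at most $CTe^{-c\sqrt\ell}$ in total.

If $\Lambda\le\sqrt\ell$, let $\omega'$ be $\omega$ with the contents of $[u-a,u+a')$ and $[u'-a,u'+a')$ exchanged, flags included. Otherwise let $\omega'=\omega$.

The exchange preserves $a$ and $a'$, so it is an involution. Both stretches begin with $o$ and are followed by $o$. The exchange therefore preserves the multiset of transitions and flags, and hence the law of $\omega$. Both stretches consist of whole segments, so $D(\omega')=-D(\omega)$ and $\|D\|\le4\Lambda$.

Put $w=z(\omega')-z(\omega)$. The exchange alters the partial sums of $Z$ at no more than $3b$ positions, each by $O(\Lambda)$. Each $H_t$ is a difference of two partial sums. Thus, on the event $\Lambda\le\sqrt\ell$,

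$$\|w\|^2\le C\gamma^2b\Lambda^2\le C\Lambda^2/\ell\le C. \tag{D.5}$$

**Antisymmetry.** By (D.2) and the change of variables $\omega\mapsto\omega'$,

$$\begin{aligned}\mathbb E[F(z+\zeta)\langle D,\zeta_t\rangle]&=\mathbb E\langle D,\nabla_tg(z)\rangle\\&=\tfrac12\mathbb E\langle D,\nabla_tg(z)-\nabla_tg(z+w)\rangle\\&=\tfrac12\mathbb E\Big[F(z+\zeta)\big(\langle D,\zeta_t\rangle(1-\mathcal E(w))+\langle D,w_t\rangle\mathcal E(w)\big)\Big].\end{aligned} \tag{D.6}$$

Restore the indices $t,j$. For fixed $\omega$, define a vector field in $\zeta$ by

$$V_t(\zeta)=\frac1b\sum_{j=b+1}^{2b}D^{t,j}\big(1-\mathcal E(w^{t,j})\big).$$

Averaging (D.6) over $j$ and summing over $t$ gives $\frac12\mathbb E[F(z+\zeta)(\langle V,\zeta\rangle-\mathrm{div}\,V)]$.

We now apply the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1). For a smooth field that is square integrable together with its gradient, it states that

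$$\mathbb E_\zeta\big(\langle V,\zeta\rangle-\mathrm{div}\,V\big)^2\le\mathbb E_\zeta\|V\|^2+\mathbb E_\zeta\|\nabla V\|_{\mathrm{HS}}^2.$$

Here $\mathbb E_\zeta(1-\mathcal E(w))^2=e^{\|w\|^2}-1$ and $\mathbb E_\zeta\|\nabla\mathcal E(w)\|^2=\|w\|^2e^{\|w\|^2}$. By (D.5), both are at most $C\Lambda^2/\ell$. Jensen's inequality over $j$, the bound $\|D\|\le4\Lambda$ and (D.4) give

$$\mathbb E\big(\langle V,\zeta\rangle-\mathrm{div}\,V\big)^2\le\frac{CT}{\ell}\max_{t,j}\mathbb E\big[\Lambda^4\,1_{\Lambda\le\sqrt\ell}\big]\le\frac{CT}{\ell}.$$

Since $|F|\le1$, the lemma follows. ∎

Apply Lemma 3 with $r=0$ and $r=N$. The constant $\mathbb E\varphi_0$ cancels in the first term of (D.3). Since $\gamma=c_1/\ell$, that term is $O(\sqrt{T/\ell^3})$ by (D.1). Together with Section D.3, this gives $|\Psi'(p)|\le C\sqrt{T/\ell^3}$.

Integrating over $p\in[0,1]$ and taking the supremum over $F$ bounds the total variation distance between the two Gaussian observation laws. Lemma 2 transfers this bound to $Y$ and $Y^*$. ∎
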